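# Dragging work brackets relaxation rate functions in convex interacting baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Brownian particle without memory, the minimum work of a displacement in time $4t$ equals the rate function for the same displacement to occur spontaneously in time $t$. We determine what remains of this mapping when the particle is coupled to a bath that the controller cannot touch. For overdamped dynamics with constant friction, Lipschitz forces and convex energy, we prove that the rate function for a displacement $\Delta$ in time $t$ lies between two mean works: those of dragging the particle at constant mean velocity over $\Delta/4$ in time $t/4$, and over $\Delta$ in time $4t$. The bounds involve neither the size of the bath nor the strength of its nonlinearity. They hold at every temperature for the average displacement of many confined copies with typical initial conditions. They also hold for a single particle at weak noise, where the initial configuration may fluctuate if the energy is even. In this last case both scale factors are optimal. Without convexity, both bounds fail. For translation-invariant convex baths at weak noise, it follows that the critical time of the control transition is at least four times that of the relaxation transition. Finally, for one-dimensional linear media with completely monotone memory, we show that an exact mapping is recovered when the relaxation takes place in a unique dual medium.

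## I. Introduction

A mesoscopic object can change its position because it is pulled or because the surrounding fluid happens to push it. The first route costs work, and optimal control theory asks how little work suffices in a given time [1,2]. The second route is improbable, and large-deviation theory measures the improbability by a rate function. Mean work is easy to measure, whereas a direct measurement of a rate function takes exponentially many trials.

Meibohm, Monter, Bechinger and Loos recently connected the two [3,4]. For a particle with friction $\gamma$, the minimum work is $\gamma\Delta^2/t$ and the rate function is $\gamma\Delta^2/(4t)$. With an obstacle, this identity maps a finite-time transition of the optimal protocol onto a finite-time dynamical phase transition (FTDPT) in relaxation [5]. They proposed control experiments as a general route to rare events, and left memory and interactions as open directions [4]. Both are present in the viscoelastic fluids of current experiments [6,7].

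The difficulty is that noise acts on every degree of freedom, while tweezers act only on the tracer. The known control representations of rate functions require feedback forces on all coordinates, and their cost is not the work [8]. Dissipation bounds steady-state rate functions from above [9], and bounds in the opposite direction involve a spectral gap [10,11]. The extra cost of limited control has been studied through optimality equations and for slow driving [12,13]. We know of no earlier two-sided relation between a rate function and the work done on a tracer in a nonlinear bath.

In this paper, we prove such a relation for overdamped baths with convex energy, constant friction and Lipschitz forces. Let $\mathcal D_t(\Delta)$ be the mean work of dragging the tracer over $\Delta$ in time $t$ at constant mean velocity. Then

$$
\mathcal D_{t/4}(\Delta/4)\;\le\;\text{rate function for }\Delta\text{ in time }t\;\le\;\mathcal D_{4t}(\Delta). \tag{1}
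$$

The left side reproduces the fluctuation at its true velocity for a quarter of the time. The right side reproduces all of it at a quarter of the velocity. For a free particle both are equalities. Equation (1) holds at any temperature for confined systems with a fixed initial state. At weak noise it needs no confinement, and it also holds for a fluctuating initial state if the energy is even.

The main new step is that dragging the tracer alone costs no more than optimal transport of the *whole* system over twice the distance in four times the time. We combine this with comparisons between path entropy and transport cost that are known from the Schrödinger problem and from Harnack inequalities [14–17].

A second theme is whether an exact mapping survives. At weak noise, we show that within one convex bath it survives only if the tracer does not feel the bath. For linear media with completely monotone memory in one dimension, however, the control cost is exactly the rate function of a *different* medium of the same type. The underlying minimization was studied in Refs. [18,19], which describe the minimizer and obtain the minimum from a Riccati equation. Here we need, and prove, complete monotonicity in the duration.

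Section II defines the model, and Sec. III compares dragging with optimal transport. Section IV proves Eq. (1), its sharpness and its consequence for critical times. Section V constructs the dual medium. Sections VI and VII contain the discussion and conclusion, and the appendices complete the proofs.

## II. Model

### A. Equation of motion

Tracer and bath together have coordinates $z\in\mathbb R^n$. The tracer position is $x=Bz\in\mathbb R^d$, where $B$ has rank $d$. We absorb a constant, symmetric, positive definite friction matrix into $z$ and set $k_{\rm B}=1$. For $0\le s\le t$,

$$
\dot z(s)=-\nabla U(z)+B^{\sf T}f(s)+\sqrt{2T}\,\xi(s), \tag{2}
$$

where $\xi$ is standard white noise and the control force $f$ is deterministic and piecewise continuous.

*Assumptions.* Unless stated otherwise, $U$ is convex, $\nabla U$ is globally Lipschitz, and $\min U=U(0)=0$. Examples are bath-particle models with any number of modes, and networks of anharmonic springs with convex energies. The Lipschitz constant enters none of our bounds.

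For $T>0$ we assume that $e^{-U/T}$ is integrable, and the system starts in the Gibbs state $\pi\propto e^{-U/T}$. By $T=0$ we mean the weak-noise setting: the controlled motion is noiseless and starts at $z=0$, and fluctuations are weighted by the Freidlin–Wentzell action [20].

*States.* For $T>0$, a state $\sigma$ is a probability measure with finite second moment. Its excess free energy is $E(\sigma)=T\,\mathrm{KL}(\sigma|\pi)$, where KL is the relative entropy. Its tracer displacement is $u[\sigma]=B(\langle z\rangle_\sigma-\langle z\rangle_\pi)$, and $W_2$ denotes the quadratic Wasserstein distance. For $T=0$, a state is a point $w$, with $\pi=0$, $E(w)=U(w)$, $u[w]=Bw$, and $W_2$ the Euclidean distance. This notation lets us treat both cases at once.

### B. Control costs

Let $u(s)$ be the mean tracer displacement. The mean work is $\int_0^t f\cdot\dot u\,ds$, and $\mathcal C_t(\Delta)$ denotes its infimum over all forces with $u(t)=\Delta$.

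*Dragging.* We write $\mathcal D_t(\Delta)$ for the work of the protocol with $u(s)=s\Delta/t$. Its force is

$$
f(s)=(BB^{\sf T})^{-1}\big[\Delta/t+B\langle\nabla U(z(s))\rangle\big].
$$

With this force, Eq. (2) is a McKean–Vlasov equation with Lipschitz coefficients. It has a unique solution, so $f$ is a well-defined continuous function of time.

*Full control.* If arbitrary forces could act on all coordinates, the minimum work would be the optimal-transport cost [2]

$$
\mathcal F_t(\Delta)=\inf_{u[\sigma]=\Delta}\Big\{\frac{W_2^2(\pi,\sigma)}{t}+E(\sigma)\Big\}. \tag{3}
$$

*Harmonic traps.* At $T=0$, a trap of stiffness $\kappa$ centered at $\lambda=u+f/\kappa$ realizes any force $f$. If the trap finally jumps onto the tracer, our work is that of Ref. [4]. For linear baths this remains true at all temperatures, because the mean obeys the noiseless equation. For nonlinear baths at $T>0$, we include $\kappa|x|^2/2$ in $U$ and set $f=\kappa\lambda$. The work is then that of a protocol which finally returns the trap to the origin.

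### C. Rate functions

For $T>0$, let $\mathbb P$ be the law of the stationary, undriven process on $[0,t]$. A *history* $Q$ is any path law, and its action is $\mathcal A[Q]=T\,\mathrm{KL}(Q|\mathbb P)$. For $T=0$, a history is an absolutely continuous path, with

$$
\begin{aligned}
\mathcal A&=U(z_0)+\frac14\int_0^t|\dot z+\nabla U|^2ds\\
&=\frac{U(z_0)+U(z_t)}2+\frac14\int_0^t\big(|\dot z|^2+|\nabla U|^2\big)ds .
\end{aligned} \tag{4}
$$

In both cases $\mathcal A$ is invariant under time reversal. Writing $Q_0$ and $Q_t$ for the initial and final states, we define

$$
\mathcal I_t(\Delta)=\inf\{\mathcal A[Q]:\ Q_0=\pi,\ u[Q_t]=\Delta\}. \tag{5}
$$

For $T>0$, consider $N$ independent copies with typical equilibrium initial conditions. Their average displacement is close to $\Delta$ with probability $\asymp e^{-N\mathcal I_t(\Delta)/T}$ [21]. For $T=0$, $\mathcal I_t$ is the weak-noise rate function of one tracer started at the minimum.

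An FTDPT also involves fluctuations of the initial configuration. For $T=0$ we therefore define

$$
\mathcal V_t(\Delta)=\inf\{\mathcal A:\ B(z_t-z_0)=\Delta\}\le\mathcal I_t(\Delta). \tag{6}
$$

By time reversal, $\mathcal V_t$ is even in $\Delta$.

## III. Dragging and Optimal Transport

### A. Energy balance

Let $\rho_s$ be the state at time $s$ under Eq. (2), and put $E_s=E(\rho_s)$. Fix a reference state $\sigma$ with $E(\sigma)<\infty$. For $T>0$ we introduce the vector fields

$$
g=T\nabla\log\frac{d\rho_s}{d\pi},\qquad b=B^{\sf T}f-g,\qquad R=S-\mathrm{id},
$$

where $S$ is the optimal transport map from $\rho_s$ to $\sigma$. Here $b$ is the local mean velocity. Inner products and norms are those of $L^2(\rho_s)$, so that $\|R\|=W_2(\rho_s,\sigma)$. For $T=0$ and $\sigma=w$, the same symbols mean $g=\nabla U(z)$, $b=\dot z$ and $R=w-z$.

The functions $E_s$ and $\|R\|^2$ are absolutely continuous, and for almost every $s$,

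$$
\dot E_s=\langle g,b\rangle,\qquad \frac{d}{ds}\|R\|^2=-2\langle b,R\rangle,\qquad E(\sigma)\ge E_s+\langle g,R\rangle. \tag{7}
$$

For $T=0$ these are the chain rule and the convexity of $U$. Appendix A justifies them for $T>0$.

The power $P=f\cdot\dot u=\langle b+g,b\rangle$ therefore obeys

$$
P=\|b\|^2+\dot E_s . \tag{8}
$$

Integrating and using $W_2^2(\pi,\rho_t)\le t\int_0^t\|b\|^2ds$, we recover the known bound $\mathcal F_t\le\mathcal C_t$.

*Rescaling.* Moving a fraction $\theta$ along the geodesic from $\pi$ to $\sigma$ multiplies both $u$ and $W_2$ by $\theta$. Since $E$ is convex along geodesics [22], the new state has $E\le\theta E(\sigma)$. Hence

$$
\mathcal F_{\theta^2t}(\theta\Delta)\le\mathcal F_t(\Delta),\qquad 0<\theta\le1. \tag{9}
$$

### B. The dragging inequality

We now bound the work from above, although we cannot solve for the motion of the bath.

**Theorem 1.** *Under the assumptions of Sec. II A, for all $T\ge0$, $t>0$ and $\Delta\in\mathbb R^d$,*

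$$
\mathcal F_t(\Delta)\le\mathcal C_t(\Delta)\le\mathcal D_t(\Delta)\le\mathcal F_{4t}(2\Delta). \tag{10}
$$

*Proof.* Only the last inequality remains. We run the dragging protocol and choose a reference state beyond the target, with $u[\sigma]=2\Delta$. Put $r=2t-s$. At time $s$ the tracer is displaced from its reference position by $u[\sigma]-u(s)=r\dot u$. Therefore

$$
\langle B^{\sf T}f,R\rangle=f\cdot\big(u[\sigma]-u(s)\big)=rP .
$$

Since $g=B^{\sf T}f-b$, the convexity inequality in Eq. (7) becomes a bound on the power,

$$
E(\sigma)-E_s\ge rP-\langle b,R\rangle. \tag{11}
$$

We introduce the weights $m=s/r$ and $a=(t-s)/r^2$, which satisfy

$$
\dot m=\frac{1+m}{r},\qquad \dot a=-\frac m{r^2},\qquad 2a=\frac{1-m}{r},
$$

and consider

$$
\Psi(s)=\int_0^sP\,ds'+a\|R\|^2-m\,[E(\sigma)-E_s]. \tag{12}
$$

By Eqs. (7) and (8),

$$
\dot\Psi=(1+m)P-m\|b\|^2-\frac m{r^2}\|R\|^2-\frac{1-m}r\langle b,R\rangle-\frac{1+m}r[E(\sigma)-E_s].
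$$

When we insert Eq. (11), the power cancels and a perfect square remains:

$$
\dot\Psi\le-m\,\|b-R/r\|^2\le0 .
$$

At $s=0$ we have $m=0$ and $a=1/(4t)$. At $s=t$ we have $m=1$ and $a=0$. Thus $\Psi(t)\le\Psi(0)$ reads

$$
\mathcal D_t(\Delta)+E_t\le\frac{W_2^2(\pi,\sigma)}{4t}+E(\sigma).
$$

We drop $E_t\ge0$ and take the infimum over $\sigma$. ∎

Time-weighted sums of an energy gap and a squared distance are a familiar tool in convex optimization [23]. What makes Eq. (12) work is the constant velocity, which keeps the remaining displacement parallel to $\dot u$ and so turns convexity into a bound on the power.

## IV. Connection to Finite-Time Dynamical Phase Transitions

### A. Bounds on the action

We need two comparisons between action and transport cost. Both are known in substance [14–17], and we include proofs.

*Lower bound.* Every history satisfies

$$
\mathcal A[Q]\ge\frac{W_2^2(Q_0,Q_t)}{4t}+\frac{E(Q_0)+E(Q_t)}2 . \tag{13}
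$$

For $T=0$ this follows from Eq. (4) and the Cauchy–Schwarz inequality.

*Upper bound.* For every state $\sigma$ there is a history from $\pi$ to $\sigma$ with

$$
\mathcal A[Q]\le\frac{W_2^2(\pi,\sigma)}{4t}+E(\sigma). \tag{14}
$$

For $T=0$ and $\sigma=w$, we solve

$$
\dot\zeta=-\nabla U(\zeta)-\frac{\zeta}{t-s},\qquad\zeta(0)=w. \tag{15}
$$

Convexity gives $\zeta\cdot\nabla U(\zeta)\ge U(\zeta)\ge0$, so $|\zeta|/(t-s)$ is nonincreasing. The path therefore ends at $0$, and the extra force in Eq. (15) is at most $|w|/t$ in magnitude. The action is at most $U(w)+|w|^2/(4t)$, and the reversed path proves Eq. (14).

Appendix B proves both bounds for $T>0$.

### B. Mapping between control and relaxation

For a free particle, $\mathcal D_{4\theta^2t}(\theta\Delta)$ equals the rate function for every $\theta>0$. A bath breaks this degeneracy, and the two ends of the family become bounds.

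**Theorem 2.** *Under the assumptions of Sec. II A, let $T\ge0$, $0<\theta\le1/4$ and $\theta'\ge1$. Then*

$$
\mathcal D_{4\theta^2t}(\theta\Delta)\le\mathcal I_t(\Delta)\le\mathcal C_{4\theta'^2t}(\theta'\Delta)\le\mathcal D_{4\theta'^2t}(\theta'\Delta). \tag{16}
$$

*For $T=0$, the upper bounds also hold for $\mathcal V_t$. So does the lower bound if $U(-z)=U(z)$.*

*Proof.* Equations (14), (9) and (10) give

$$
\mathcal I_t(\Delta)\le\mathcal F_{4t}(\Delta)\le\mathcal F_{4\theta'^2t}(\theta'\Delta)\le\mathcal C_{4\theta'^2t}(\theta'\Delta).
$$

Together with $\mathcal C\le\mathcal D$ and Eq. (6), this proves the upper bounds.

Next, take a history of finite action that is admissible in Eq. (5). Let $\sigma$ be the geodesic midpoint of $\pi$ and $Q_t$. Then $u[\sigma]=\Delta/2$, $W_2(\pi,\sigma)=W_2(\pi,Q_t)/2$ and $E(\sigma)\le E(Q_t)/2$. By Eq. (13),

$$
\mathcal A[Q]\ge\mathcal F_t(\Delta/2). \tag{17}
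$$

For a path admissible in Eq. (6), we use $w=(z_t-z_0)/2$ instead. If $U$ is even and convex, then $U(w)\le[U(z_0)+U(z_t)]/2$, and Eq. (17) follows again. Finally, Eqs. (10) and (9) give

$$
\mathcal D_{4\theta^2t}(\theta\Delta)\le\mathcal F_{16\theta^2t}(2\theta\Delta)\le\mathcal F_t(\Delta/2),
$$

because $4\theta\le1$. ∎

The choice $\theta=1/4$, $\theta'=1$ is Eq. (1).

### C. Limits of the mapping

Let $w_\Delta=B^{\sf T}(BB^{\sf T})^{-1}\Delta$ be the shortest vector with $Bw_\Delta=\Delta$. If the friction does not couple tracer and bath, it is the configuration in which only the tracer has moved.

**Theorem 3.** *Let $T=0$.*

*(i) Under the assumptions of Sec. II A, the exact mapping $\mathcal V_t(\Delta)=\mathcal C_{4t}(\Delta)$ holds if and only if $U(w_\Delta)=0$.*

*(ii) The inequality $\mathcal D_{4\theta^2t}(\theta\Delta)\le\mathcal V_t(\Delta)$ holds for all even baths of Sec. II A and all $t,\Delta$ if and only if $\theta\le1/4$. The reverse inequality does so if and only if $\theta\ge1$.*

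*(iii) If convexity is dropped, then for any constants $c_1,c_2,c_3>0$, each of the inequalities*

$$
\mathcal V_t(\Delta)\le c_1\mathcal D_{c_2t}(c_3\Delta),\qquad \mathcal C_{c_2t}(c_3\Delta)\le c_1\mathcal I_t(\Delta)
$$

*fails for some even $U$ and some $t,\Delta$.*

*Proof of (i).* Let $w$ attain $\mathcal F_{4t}(\Delta)$. If $U(w)>0$, the extra force in Eq. (15) is strictly smaller than $|w|/t$ for $s>0$. Then $\mathcal V_t<\mathcal F_{4t}\le\mathcal C_{4t}$ at $\Delta$. Equality thus requires $U(w)=0$, and hence $\nabla U(w)=0$. The Lagrange condition for Eq. (3) now puts $w$ in the range of $B^{\sf T}$, so $w=w_\Delta$.

Conversely, if $U(w_\Delta)=0$, then $\nabla U$ vanishes on the segment from $0$ to $w_\Delta$. A constant force traverses this segment in time $4t$ with work $|w_\Delta|^2/(4t)$. By Eq. (13), $\mathcal V_t(\Delta)$ is at least this large.

*Proof of (ii).* Sufficiency is Theorem 2. For necessity we take $d=1$, $\Delta=1$ and $t=1/4$.

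Let $\theta>1/4$. We tie a tracer $x$ with friction $\gamma$ to a bath particle $y$ with unit friction by a slack tether,

$$
U=\tfrac h2\,(|x-y|-\ell)_+^2,\qquad 0<\ell<\theta,
$$

so that $z=(\sqrt\gamma\,x,y)$. On the straight path from $(x,y)=(-\ell,0)$ to $(1-\ell,1-2\ell)$ the tether stays slack. Hence $\mathcal V_{1/4}(1)\le\gamma+(1-2\ell)^2$.

Under dragging at velocity $1/\theta$, the tether tightens at time $\ell\theta$. Its tension then equals $\theta^{-1}[1-e^{-h(s-\ell\theta)}]$. Consequently,

$$
\liminf_{h\to\infty}\mathcal D_{\theta^2}(\theta)\ge1-\ell/\theta=(1-2\ell)^2+\ell\,(4-1/\theta-4\ell).
$$

We choose $\ell$ so that the last term is positive, then $\gamma$ smaller than that term, and then $h$ large. This gives $\mathcal D_{\theta^2}(\theta)>\mathcal V_{1/4}(1)$.

Now let $\theta<1$. Since $|\dot z+\nabla U|^2/4\ge(\dot z\cdot\nabla U)_+$, Eq. (4) implies

$$
\mathcal A\ge U(z_0)+\int_0^t(\dot U)_+\,ds\ge\max_sU(z_s). \tag{18}
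$$

Take $z=x$ and $U=h(\sqrt{\delta^2+x^2}-\delta)$ with $0<2\delta<1-\theta$. A path with unit displacement either crosses $0$ or has an endpoint with $|x|\ge1$. In both cases Eq. (18) gives $\mathcal A\ge h(1-2\delta)$. By Eq. (8), $\mathcal D_{\theta^2}(\theta)=1+U(\theta)\le1+h\theta$, which is smaller for large $h$.

*Proof of (iii).* At $T=0$, Eqs. (8) and (18) do not use convexity. Take $U=h\sin^2x$, and choose $\Delta\ge4$ with $\sin(c_3\Delta)=0$. Every path with displacement $\Delta$ passes a maximum, so $\mathcal V_t(\Delta)\ge h$. However, $\mathcal D_{c_2t}(c_3\Delta)$ does not depend on $h$.

For the second inequality, take $U=h\,\chi(y)\sin^2x$. Here $\chi\ge0$ is smooth and even, equals $1$ near $0$, and vanishes for $|y|\ge1$. Choose $\Delta$ with $\sin(c_3\Delta)=1$. No force on $x$ can move $y$ away from $0$, so $\mathcal C_{c_2t}(c_3\Delta)\ge h$. A fluctuation can first move $y$ to $1$ and then move $x$, with $U=0$ throughout. Thus $\mathcal I_t(\Delta)\le(1+\Delta^2)/(2t)$. In both examples we let $h\to\infty$. ∎

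### D. Critical times

Let $T=0$, and let the bath be translation invariant. This means that every tracer displacement can be completed to a shift of $z$ that leaves the function $U$ unchanged. As in Ref. [4], an obstacle $V(x)$ penalizes the final position in the control problem. In the relaxation problem it is the potential that is switched off at time zero. The optimal cost and the rate function, the latter up to an additive constant, are

$$
\mathcal C_t^*(x)=\inf_\Delta[\mathcal C_t(\Delta)+V(x+\Delta)],\qquad
\mathcal V_t^*(x)=\inf_\Delta[\mathcal V_t(\Delta)+V(x+\Delta)]. \tag{19}
$$

Staying at the origin costs $V(0)$ in both problems. The critical times mark when this first ceases to be optimal:

$$
t_{\rm c}[V]=\inf\{t:\mathcal C_t^*(0)<V(0)\},\qquad t_{\rm c}^R[V]=\inf\{t:\mathcal V_t^*(0)<V(0)\},
$$

with $\inf\emptyset=\infty$. This definition covers continuous and discontinuous transitions. For a free particle and the double well of Ref. [4], it gives the weak-noise critical times found there.

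**Corollary.** *For a translation-invariant bath of Sec. II A at $T=0$ and any obstacle, $\mathcal V_t^*\le\mathcal C_{4t}^*$ and $t_{\rm c}[V]\ge4t_{\rm c}^R[V]$. If $U$ is also even, then*

$$
4\,t_{\rm c}[V(4\,\cdot)]\le t_{\rm c}^R[V]\le\tfrac14\,t_{\rm c}[V]. \tag{20}
$$

*Proof.* The first two claims follow from $\mathcal V_t\le\mathcal C_{4t}$. If $U$ is even and $\mathcal V_t(\Delta)+V(\Delta)<V(0)$, then Theorem 2 gives $\mathcal C_{t/4}(\Delta')+V(4\Delta')<V(0)$ for $\Delta'=\Delta/4$. ∎

Two control experiments, one with the obstacle and one with a copy four times narrower, thus bracket the onset of the FTDPT. For a free particle the bracket closes.

## V. Exact Mapping for Linear Media

### A. Work and rate function with memory

We now take $d=1$ and a linear medium, in which the mean displacement obeys

$$
\gamma\dot u(s)+\int_0^sK(s-s')\,\dot u(s')\,ds'=f(s).
$$

We call the medium *viscoelastic* if $\gamma>0$ and $K$ is locally integrable and completely monotone, that is, a positive mixture of exponentials $e^{-\alpha s}$ with $\alpha\ge0$. Finite sums $K=\sum_jk_je^{-\alpha_js}$ with $\alpha_j>0$ are instances of Eq. (2). They arise from bath particles with friction $k_j/\alpha_j$, attached to the tracer by springs of stiffness $k_j$.

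*Relaxation.* The creep compliance $J(t)$ is the response to a unit step force. Its Laplace transform is $1/[p^2(\gamma+\hat K(p))]$. By the fluctuation-dissipation theorem, the equilibrium displacement is Gaussian with variance $2TJ(t)$, so

$$
\mathcal V_t(\Delta)=\frac{\Delta^2}{4J(t)} .
$$

A nonzero function $F(p)$ is a Stieltjes function if and only if $1/[pF(p)]$ is one [24, Chap. 7]. Viscoelastic media therefore correspond one-to-one to functions $J$ with $J(0)=0$, $J'$ completely monotone and $0<J'(0^+)<\infty$. In this correspondence $J'(0^+)=1/\gamma$.

*Control.* Let $K_t$ be the nonnegative operator on $L^2(0,t)$ with kernel $K(|s-s'|)$. The work is $\frac12\langle\dot u,(2\gamma+K_t)\dot u\rangle$ [6]. Minimizing at fixed $\int_0^t\dot u\,ds=\Delta$ gives

$$
\mathcal C_t(\Delta)=\frac{\Delta^2}{2M(t)},\qquad M(t)=\langle1,(2\gamma+K_t)^{-1}1\rangle. \tag{21}
$$

An exact relaxation counterpart exists precisely if $M(4t)/2$ is itself a creep compliance.

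### B. The dual medium

Consider first $N$ modes with $k_j>0$ and $0<\alpha_1<\dots<\alpha_N$. The long-time friction is $\eta=\gamma+\sum_jk_j/\alpha_j$. The left side of

$$
\gamma+\sum_j\frac{k_j\alpha_j}{\alpha_j^2-\nu^2}=0 \tag{22}
$$

increases with $\nu^2$ between its poles and tends to $\gamma$ at infinity. Its positive roots thus interlace with the rates, $\alpha_1<\nu_1<\dots<\alpha_N<\nu_N$. We define

$$
G(p)=\prod_j\frac{p-\nu_j}{p-\alpha_j},\qquad c_j=\frac{G(-\nu_j)}{G'(\nu_j)},\qquad(\mathbb A_t)_{ij}=\frac{c_ie^{-\nu_it}}{\nu_i+\nu_j}.
$$

Interlacing implies $c_j>0$.

**Theorem 4.** *For every viscoelastic medium, $M'$ is completely monotone. There is a unique viscoelastic medium whose rate function $\mathcal V^\sharp$ satisfies*

$$
\mathcal V_t^\sharp(\Delta)=\mathcal C_{4t}(\Delta)\qquad\text{for all }t>0\text{ and }\Delta .
$$

*It has the same $\gamma$, and its compliance is $J^\sharp(t)=M(4t)/2$. For finitely many modes,*

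$$
M'(t)=\frac1{2\eta}\left[\frac{\det(1+\mathbb A_t)}{\det(1-\mathbb A_t)}\right]^2,\qquad M(0)=0. \tag{23}
$$

The proof is in Appendix C. By Eq. (19), the control transition coincides with the FTDPT of the dual medium for every obstacle, after the usual rescaling of time by four.

*Single mode.* For one mode, $\nu=\alpha\sqrt{\eta/\gamma}$. With $\varrho=(\nu-\alpha)/(\nu+\alpha)$, Eq. (23) gives

$$
\frac{dJ^\sharp}{dt}=\frac1\eta\Big[1+4\sum_{l\ge1}l\,\varrho^{\,l}e^{-4l\nu t}\Big].
$$

The dual of a single bath particle therefore has infinitely many, equally spaced retardation rates.

*Critical times.* Put $\Omega=\sup_{\Delta\ne0}2[V(0)-V(\Delta)]/\Delta^2$, which equals $|V''(0)|$ for the quartic double well. For $0<\Omega<\infty$ and finitely many modes, the critical times solve

$$
M(t_{\rm c})=\frac1\Omega=2J(t_{\rm c}^R).
$$

Theorem 3(i) gives $M(4t)<2J(t)$ as soon as one mode is present, so $t_{\rm c}>4t_{\rm c}^R$. The effect can be large. The single-mode fit of Ref. [7] has $\gamma=0.45$ pN s/µm, $k=2.56$ pN/µm and $1/\alpha=10$ s. For $\Omega=1$ pN/µm we find $t_{\rm c}^R\approx3.2$ s and $t_{\rm c}\approx35$ s.

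## VI. Discussion and Outlook

*Optimal control in rare-event physics.* Theorem 2 supports the proposal of Ref. [4] for convex baths, with a bracket in place of an identity. No optimization is needed, since both sides of Eq. (1) are measured at constant mean velocity. Theorem 3(iii) marks the limit of the proposal. A controller can recover energy behind a barrier, and noise can open a pathway that the controller cannot reach.

*Limited control.* Theorem 1 makes no reference to rare events. It shows that in a convex system the optimal-transport bound can be attained by pulling on the tracer alone, up to fixed rescalings of time and distance.

*Open cases.* At $T>0$, our lower bound concerns the rate function (5) with a fixed initial state. We do not claim it for the tails of a single trajectory with a random initial condition. The corollary on critical times is a weak-noise statement. Inertia, configuration-dependent friction and active baths are not covered, and neither are the costs other than work that are classified in Ref. [4].

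## VII. Conclusion

For overdamped convex baths, the mapping between optimal control and relaxation extends to a pair of inequalities that contain no property of the bath. They bound rate functions by the work of constant-velocity dragging. At weak noise they order the two critical times, and for even energies their scale factors cannot be improved. For one-dimensional viscoelastic media, the mapping becomes exact again when the relaxation is carried out in the dual medium.

## Appendix A: Energy balance at positive temperature

We first show that $g$ is bounded. Put $F=B^{\sf T}f$ and $h_s=d\rho_s/d\pi$. By Girsanov's theorem,

$$
h_s(y)=\mathbb E_{\mathbb P}\Big[\exp\Big(\frac1{2T}\int_0^sF\cdot(dz+\nabla U\,ds')-\frac1{4T}\int_0^s|F|^2ds'\Big)\,\Big|\,z(s)=y\Big].
$$

The law $\mathbb P$ is reversible. Hence $Z^y(\tau)=z(s-\tau)$ solves the undriven equation, starting from $y$. Substituting that equation into the stochastic integral, whose integrand is deterministic, yields

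$$
h_s(y)=\mathbb E\exp\Big(\frac1T\int_0^sF(s-\tau)\cdot\nabla U(Z^y(\tau))\,d\tau+X\Big),
$$

where $X$ depends on the noise but not on $y$. Convexity gives $|Z^y-Z^{y'}|\le|y-y'|$ for equal noise. Thus $T\log h_s$ is Lipschitz with constant $L\int_0^t|F|\,ds$, where $L$ is the Lipschitz constant of $\nabla U$.

Consequently $g$ and $b$ are bounded, and the Fokker–Planck equation reads $\partial_s\rho+\nabla\cdot(\rho b)=0$. We can now apply three standard results [25, Chaps. 8–10].

1. A solution of the continuity equation with $\int_0^t\|b\|^2ds<\infty$ is absolutely continuous in $W_2$, with speed at most $\|b\|$. Almost everywhere, $\frac d{ds}W_2^2(\rho_s,\sigma)=-2\langle b,R\rangle$.
2. For log-concave $\pi$, the functional $E$ is geodesically convex. At a state of finite Fisher information, $g$ is a subgradient, so $E(\sigma)\ge E_s+\langle g,R\rangle$.
3. If also $\int_0^t\|g\|\,\|b\|\,ds<\infty$, then $E_s$ is absolutely continuous and $\dot E_s=\langle g,b\rangle$ almost everywhere.

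These are the relations (7).

## Appendix B: Action bounds at positive temperature

*Lower bound.* We use forward and backward martingales in the manner of Ref. [26]. Assume $\mathcal A[Q]<\infty$. Let $\psi_s(z)$ be smooth and bounded, with bounded derivatives, and let $\mathcal L=T\nabla^2-\nabla U\cdot\nabla$. Define

$$
X_\pm=\psi_t(z_t)-\psi_0(z_0)-\int_0^t\big(\partial_s\psi\pm\mathcal L\psi+|\nabla\psi|^2\big)ds .
$$

By Itô's formula, $\mathbb E_{\mathbb P}[e^{X_+/T}|z_0]=1$. Applying this to $-\psi_{t-s}$ along the reversed path gives $\mathbb E_{\mathbb P}[e^{X_-/T}|z_t]=1$. Both variables have Gaussian tails under $\mathbb P$, so they are integrable under $Q$. The chain rule and the variational inequality for relative entropy give

$$
\mathcal A[Q]\ge E(Q_0)+\mathbb E_QX_+,\qquad\mathcal A[Q]\ge E(Q_t)+\mathbb E_QX_- .
$$

In the average of the two, $\mathcal L\psi$ cancels. If $\partial_s\psi+|\nabla\psi|^2\le0$, we obtain

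$$
\mathcal A[Q]\ge\frac{E(Q_0)+E(Q_t)}2+\int\psi_t\,dQ_t-\int\psi_0\,dQ_0 .
$$

By Kantorovich duality and the Hopf–Lax formula [27], the supremum of the difference of integrals over bounded Lipschitz subsolutions is $W_2^2(Q_0,Q_t)/(4t)$. Mollification preserves subsolutions by Jensen's inequality, so smooth ones suffice. This proves Eq. (13).

*Upper bound.* We use the coupling by change of measure of Ref. [16]. Draw $(\zeta_0,z_0)$ from an optimal coupling of $\sigma$ and $\pi$. Let $z$ follow the undriven dynamics, and with the same noise let

$$
\dot\zeta=-\nabla U(\zeta)-\frac{\zeta-z}{t-s}+\sqrt{2T}\,\xi .
$$

By convexity, $|\zeta-z|/(t-s)$ is nonincreasing. Hence $\zeta_t=z_t$ has law $\pi$, and the extra drift is at most $|\zeta_0-z_0|/t$ in magnitude.

Given $(\zeta_0,z_0)$, Girsanov's theorem bounds the relative entropy of the law of $\zeta$, with respect to the undriven law from $\zeta_0$, by $|\zeta_0-z_0|^2/(4Tt)$. We average over the initial pair, using the convexity of KL, and add the initial entropy $\mathrm{KL}(\sigma|\pi)$. The law of $\zeta$ thus has action at most $E(\sigma)+W_2^2(\pi,\sigma)/(4t)$. Its time reversal proves Eq. (14).

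## Appendix C: Proof of Theorem 4

*Solving the integral equation.* We begin with finitely many modes, for which the minimizer is known to be a sum of exponentials [19]. Write $q_j=e^{-\nu_jt}$ and $a_j=c_jq_j$, and let $\mathbb N=\mathrm{diag}(\nu_j)$. For $\epsilon\in\{0,1\}$, suppose that $y\in\mathbb R^N$ solves

$$
(1-\mathbb A_t)\,y=\epsilon\,\mathbb N^{-1}a . \tag{C1}
$$

Consider the rational function

$$
Y(p)=\frac{G(0)}{G(p)}\Big[\frac\epsilon p+\sum_j\frac{y_j}{p+\nu_j}\Big].
$$

It vanishes at each $\alpha_i$ and at infinity. Put $\beta_j=G(0)y_j/[q_jG(-\nu_j)]$. The residue of $Y$ at $-\nu_j$ is $q_j\beta_j$, and by Eq. (C1) its residue at $\nu_j$ is $\beta_j$. Therefore

$$
Y(p)=\frac\epsilon p+\sum_j\beta_j\Big[\frac1{p-\nu_j}+\frac{q_j}{p+\nu_j}\Big].
$$

Now set $\phi(s)=\epsilon+\sum_j\beta_j[e^{-\nu_js}+e^{-\nu_j(t-s)}]$. We use

$$
\int_0^te^{-\alpha|s-s'|}e^{-ps'}ds'=\frac{2\alpha\,e^{-ps}}{\alpha^2-p^2}-\frac{e^{-\alpha s}}{\alpha-p}-\frac{e^{-pt}e^{-\alpha(t-s)}}{\alpha+p}
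$$

for $p=0$ and $p=\pm\nu_j$. Together with Eq. (22), this gives

$$
(2\gamma+K_t)\phi=2\eta\epsilon-\sum_ik_iY(\alpha_i)\big[e^{-\alpha_is}+e^{-\alpha_i(t-s)}\big]=2\eta\epsilon . \tag{C2}
$$

Comparing the two forms of $pY(p)$ as $p\to\infty$, we also find

$$
\phi(t)=G(0)\Big(\epsilon+\sum_jy_j\Big). \tag{C3}
$$

*Positivity.* The matrix $\mathbb A_t$ has positive entries, so its spectral radius is an eigenvalue. This eigenvalue is continuous in $t$ and tends to zero as $t\to\infty$. If it equalled $1$ at some $t>0$, Eq. (C1) with $\epsilon=0$ would have a nonzero solution. Equation (C2) would then give a nonzero null vector of $2\gamma+K_t\ge2\gamma$, which is impossible. The spectral radius is therefore below $1$ for all $t>0$. For $\epsilon=1$,

$$
\Theta(t):=1+\sum_jy_j=1+\sum_{l\ge0}\mathbf 1^{\sf T}\mathbb A_t^{\,l}\,\mathbb N^{-1}a .
$$

This is a convergent sum of nonincreasing exponentials in $t$ with positive coefficients. Hence $\Theta$ and $\Theta^2$ are completely monotone.

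*Dependence on the duration.* The next identity goes back to Krein [28]. The function $\varphi_t=\phi/(2\eta)$ is smooth in $t$ and $s$, solves $(2\gamma+K_t)\varphi_t=1$, and has integral $M(t)$. Differentiating the equation in $t$ gives $(2\gamma+K_t)\partial_t\varphi_t=-\varphi_t(t)K(t-\cdot)$. By the symmetry of $K_t$,

$$
M'(t)=\varphi_t(t)\big[1-\langle\varphi_t,K(t-\cdot)\rangle\big]=2\gamma\,\varphi_t(t)^2,
$$

where the last step uses the equation for $\varphi_t$ at $s=t$.

The left side of Eq. (22) equals $\gamma G(\nu)G(-\nu)$, so $\gamma G(0)^2=\eta$. With Eq. (C3) we obtain $M'=\Theta^2/(2\eta)$, which is completely monotone.

Moreover, $\mathbb N\mathbb A_t+\mathbb A_t\mathbb N=a\mathbf 1^{\sf T}$. The matrix determinant lemma then gives

$$
\Theta=\frac{\det(1-\mathbb A_t+\mathbb N^{-1}a\mathbf 1^{\sf T})}{\det(1-\mathbb A_t)}=\frac{\det(1+\mathbb N^{-1}\mathbb A_t\mathbb N)}{\det(1-\mathbb A_t)},
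$$

which proves Eq. (23). Determinant ratios of this Cauchy type are familiar from multisoliton formulas.

*General kernels.* Truncating the spectrum of $K$ and rounding the rates up to a grid of positive values gives finite sums $K^{(N)}$ that converge to $K$ in $L^1_{\rm loc}$. Since $\|K_t-K_t^{(N)}\|\le2\int_0^t|K-K^{(N)}|\,ds$, Eq. (21) shows that $M^{(N)}\to M$ pointwise. Nonnegative functions with a completely monotone derivative are closed under finite pointwise limits [24, Chap. 3]. Thus $M'$ is completely monotone.

Finally, $\|K_t\|\to0$ as $t\to0$, so $M(t)/t\to1/(2\gamma)$. The function $J^\sharp(t)=M(4t)/2$ therefore vanishes at $0$ with slope $1/\gamma$. By the correspondence in Sec. V A, it is the compliance of exactly one viscoelastic medium. ∎

## References

[1] T. Schmiedl and U. Seifert, Phys. Rev. Lett. **98**, 108301 (2007).

[2] E. Aurell, C. Mejía-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

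[3] J. Meibohm, S. Monter, S. A. M. Loos, and C. Bechinger, *Finite-time transitions in optimal control and non-equilibrium relaxation*, arXiv:2604.25798.

[4] J. Meibohm, S. Monter, C. Bechinger, and S. A. M. Loos, *Equivalence classes of finite-time transitions in optimal control and non-equilibrium relaxation*, arXiv:2609.03862.

[5] J. Meibohm and M. Esposito, Phys. Rev. Lett. **128**, 110603 (2022).

[6] S. A. M. Loos, S. Monter, F. Ginot, and C. Bechinger, Phys. Rev. X **14**, 021032 (2024).

[7] L. F. Reinalter, S. Scheurer, and C. Bechinger, arXiv:2612.36865.

[8] R. Chetrite and H. Touchette, J. Stat. Mech. (2015) P12001.

[9] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[10] G. Bakewell-Smith, F. Girotti, M. Guţă, and J. P. Garrahan, arXiv:2210.04983.

[11] R. Bebon and A. Godec, arXiv:2609.04162.

[12] A. Zhong and M. R. DeWeese, Phys. Rev. E **106**, 044135 (2022).

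[13] J. R. Sawchuk and D. A. Sivak, arXiv:2611.33443.

[14] Y. Chen, T. T. Georgiou, and M. Pavon, J. Optim. Theory Appl. **169**, 671 (2016); I. Gentil, C. Léonard, and L. Ripani, Ann. Fac. Sci. Toulouse Math. **26**, 569 (2017); N. Gigli and L. Tamanini, arXiv:1805.06325.

[15] S. G. Bobkov, I. Gentil, and M. Ledoux, J. Math. Pures Appl. **80**, 669 (2001).

[16] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).

[17] G. Conforti and L. Tamanini, arXiv:1912.10555.

[18] A. Alfonsi and A. Schied, SIAM J. Control Optim. **51**, 1758 (2013).

[19] A. Schied and E. Strehle, arXiv:1706.04844.

[20] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

[21] H. Touchette, Phys. Rep. **478**, 1 (2009).

[22] R. J. McCann, Adv. Math. **128**, 153 (1997).

[23] W. Su, S. Boyd, and E. J. Candès, J. Mach. Learn. Res. **17**(153), 1 (2016).

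[24] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).

[25] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, 2008).

[26] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[27] C. Villani, *Optimal Transport: Old and New* (Springer, 2009).

[28] M. G. Krein, Dokl. Akad. Nauk SSSR **100**, 413 (1955).
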